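\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\bK}{\mathbb{K}}
\newcommand{\gt}{\hat{x}}
\newcommand{\comp}{\mathrm{c}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{A short proof of the optimality of hard thresholding\\
for sparse recovery with linear rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the choice of the projection in projected gradient methods for
sparse recovery. Traonmilin, Aujol and Guennec bounded the linear rate of
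these methods with a restricted Lipschitz constant of the projection. They
proved that hard thresholding minimizes this constant when all sparsity
levels are considered together. Their proof solves a non-convex min-max
problem by a case analysis. We replace it with an average over $k$ explicit
$k$-sparse vectors, which gives the whole theorem in about one page and uses
no outside result. The argument shows that the squared constant of any
projection onto $k$-sparse vectors is at least $(3+\sqrt{5-4/k})/2$. As a
complement, we construct a projection that attains this value. This answers
the question of optimality at fixed sparsity left open by these authors, and
the answer carries over to low-rank matrices.
\end{abstract}

\section{Introduction}

Let $\bK$ be $\mathbb{R}$ or $\mathbb{C}$. We observe an unknown vector
$\gt\in\bK^N$ through
\begin{equation}
y=A\gt ,
\end{equation}
where $A\in\bK^{m\times N}$ and $m<N$. To make up for the missing
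measurements, $\gt$ is assumed to lie in a known model set $\Sigma$. Our main
example is the set $\Sigma_k$ of vectors with at most $k$ non-zero entries.

Many recovery algorithms alternate a gradient step with a map into $\Sigma$.
For $\Sigma_k$, the usual map is hard thresholding, which keeps $k$ entries of
largest modulus. Traonmilin, Aujol and Guennec~\cite{TAG} studied the
following question:
\begin{center}
\emph{How much can the guaranteed rate of recovery be improved\\
by replacing hard thresholding with another map into $\Sigma_k$?}
\end{center}
They showed that the gain is small for $k\geq3$ and that there is no gain
uniformly in $k$. The purpose of this article is to give a short proof of
their result.

\subsection{Generalized projected gradient descent and optimality}

Given a possibly set-valued map $P$ into $\Sigma$ and a step size $\mu>0$,
generalized projected gradient descent (GPGD) is the iteration
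\begin{equation}\label{eq:gpgd}
x_{n+1}=u_n-\mu A^H(Au_n-y),\qquad u_n\in P(x_n).
\end{equation}
Its analysis in~\cite{TAG} has two parts. The first one,
\cite[Theorem~2.1]{TAG}, bounds the rate by a product $\delta\beta$, where
$\delta$ depends on the measurements and $\beta$ is the restricted Lipschitz
constant of $P$. It is introduced there as the main recovery theorem. It
follows in one line from the definitions of $\delta$ and $\beta$; we recall it
in full generality and claim no simplification of that line.

The second part is the optimality theorem, \cite[Theorem~3.3]{TAG}, which
compares the constant of hard thresholding with the smallest possible $\beta$.
The difficulty of~\cite{TAG} is concentrated in this theorem, and it is the
one whose proof we simplify.

\subsection{Contributions}

\begin{itemize}
\item In Section~\ref{sec:main}, we prove the three assertions of the
optimality theorem. The new ingredient is the proof of Lemma~\ref{lem:lower},
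a lower bound for arbitrary projections obtained from a variance identity. It
covers every $k\geq1$, over the real and the complex numbers, with no case
distinction.
\item In Section~\ref{sec:fixed}, we show that this lower bound is attained
for each $k$ by hard thresholding followed by a small shrinkage. We deduce the
optimal constant for matrices of rank at most $k$. Section~\ref{sec:main} does
not depend on these complements.
\end{itemize}

\subsection{Related work}

The upper bound $(1+\sqrt5)/2$ for hard thresholding,
\cite[Theorem~3.2]{TAG}, is a special case of an earlier tight estimate of
Shen and Li~\cite[Theorem~1]{SL}. Zhao and Luo gave another
proof~\cite[Lemmas~2.1 and~2.2]{ZL}. Our Lemma~\ref{lem:upper} follows their
plan, except that their intermediate estimate, which they derive from a
quadratic inequality, is obtained here from the triangle inequality. These two
results do not address other maps into $\Sigma_k$.

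To our knowledge, the only earlier proof of the lower bound for all
projections is the one in~\cite{TAG}; later work such as~\cite{JTA} quotes the
result. From that proof we keep the idea of testing a projection on a vector
with $k+1$ equal entries. Our averaging step is the classical way to bound
from below the radius of a ball containing a regular simplex. The two proofs
are compared in Section~\ref{sec:discussion}.

Liu and Barber~\cite{LB} optimize over all maps into $\Sigma_k$ for a different
criterion, the relative concavity, and also treat low-rank matrices. Their
optimal operators shrink the retained entries by an amount tied to the largest
discarded entry. The projection of Section~\ref{sec:fixed} has this form. A
matrix counterpart of the estimate of Shen and Li appears
in~\cite[Proposition~2]{FS}.

\subsection{Notation, definitions and preliminaries}

For a set of indices $S$, the vector $z_S$ agrees with $z$ on $S$ and vanishes
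on the complement $S^\comp$. The next two definitions are those of~\cite{TAG}.

\begin{definition}[Restricted isometry constant]
For $B\in\bK^{N\times N}$, $\delta_\Sigma(B)$ is the least $\delta\geq0$ such
that $\|(I-B)(x-x')\|_2\leq\delta\|x-x'\|_2$ for all $x,x'\in\Sigma$.
\end{definition}

\begin{definition}[Restricted Lipschitz constant]
A generalized projection $P$ onto $\Sigma$ assigns a non-empty set
$P(z)\subset\Sigma$ to each $z\in\bK^N$. Its restricted Lipschitz constant
$\beta_\Sigma(P)$ is the least $\beta\geq0$ such that
\begin{equation}
\|u-x\|_2\leq\beta\|z-x\|_2
\qquad\text{for all } z\in\bK^N,\ u\in P(z),\ x\in\Sigma,
\end{equation}
and is $+\infty$ if there is no such $\beta$. A projection is optimal if it
minimizes $\beta_\Sigma$.
\end{definition}

We write $\beta_k^\star=\inf_P\beta_{\Sigma_k}(P)$, the infimum being over all
generalized projections onto $\Sigma_k$. We call $T$ a \emph{leading set} of
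$z$ if $|T|=k$ and $|z_i|\geq|z_j|$ whenever $i\in T$ and $j\notin T$. Hard
thresholding, which is the orthogonal projection onto $\Sigma_k$, is
\[
P_{\Sigma_k}^\perp(z)=\{z_T: T\text{ is a leading set of }z\}.
\]
We always assume $1\leq k<N$. In a supremum over $k$, the dimension may be any
$N=N_k>k$. This convention is implicit in~\cite{TAG}, and it is needed because
$\Sigma_k=\bK^N$ when $k\geq N$.

Finally, we set
\begin{equation}
\varphi=\frac{1+\sqrt5}{2},\qquad c_k=\frac{3+\sqrt{5-4/k}}{2}.
\end{equation}
The sequence $(c_k)$ increases from $c_1=2$ to the limit
$\varphi^2=(3+\sqrt5)/2$. As $c_k$ is a root of $c^2-3c+1+1/k$, we have
\begin{equation}\label{eq:ck}
(c_k-1)^2=c_k-\frac1k .
\end{equation}

\section{On the optimality of hard thresholding}\label{sec:main}

\subsection{Linear recovery}

We first recall why $\beta_\Sigma(P)$ is the quantity to minimize.

\begin{theorem}[Linear recovery, {\cite[Theorem~2.1]{TAG}}]\label{th:rate}
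Let $P$ be a generalized projection onto $\Sigma\subset\bK^N$ with
$\beta=\beta_\Sigma(P)<\infty$, and let $\delta=\delta_\Sigma(\mu A^HA)$. For
all $\gt\in\Sigma$, $x_0\in\bK^N$ and $n\geq1$, the iterates~\eqref{eq:gpgd}
satisfy
\[
\|x_n-\gt\|_2\leq(\delta\beta)^n\|x_0-\gt\|_2 .
\]
In particular, they converge linearly to $\gt$ when $\delta\beta<1$.
\end{theorem}

\begin{proof}
Iterate
$\|x_{n+1}-\gt\|_2=\|(I-\mu A^HA)(u_n-\gt)\|_2
\leq\delta\|u_n-\gt\|_2\leq\delta\beta\|x_n-\gt\|_2$.
\end{proof}

\subsection{A short proof of the optimality theorem}

We need an upper bound for hard thresholding and a lower bound for every
projection.

\begin{lemma}[Upper bound, \cite{SL,ZL}]\label{lem:upper}
We have $\beta_{\Sigma_k}(P_{\Sigma_k}^\perp)\leq\varphi$.
\end{lemma}

\begin{proof}
Let $T$ be a leading set of $z\in\bK^N$. Let $x\in\Sigma_k$, and choose
$S\supset\supp(x)$ with $|S|=k$. Put $e=z-x$, $a=\|e_T\|_2$ and
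$b=\|e_{T^\comp}\|_2$. Since $|S\setminus T|=|T\setminus S|$ and $T$ is
leading,
\[
\|z_{S\setminus T}\|_2\leq\|z_{T\setminus S}\|_2
=\|e_{T\setminus S}\|_2\leq a .
\]
Hence $\|x_{S\setminus T}\|_2\leq a+b$ by the triangle inequality, and
\[
\|z_T-x\|_2^2=a^2+\|x_{S\setminus T}\|_2^2\leq a^2+(a+b)^2
\leq\varphi^2(a^2+b^2)=\varphi^2\|z-x\|_2^2 .
\]
The last inequality uses $2ab\leq a^2/\varphi+\varphi b^2$ and
$2+1/\varphi=1+\varphi=\varphi^2$.
\end{proof}

For the lower bound, we give the projection a vector with $k+1$ equal entries,
one of which it must discard. We compare its output with $k$ sparse vectors,
each of which keeps that entry and discards another one. These vectors form a
regular simplex, so the output cannot be close to all of them.

\begin{lemma}[Lower bound]\label{lem:lower}
Every generalized projection $P$ onto $\Sigma_k$ satisfies
$\beta_{\Sigma_k}^2(P)\geq c_k$.
\end{lemma}

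\begin{proof}
Write $c=c_k$ and, by~\eqref{eq:ck}, $t=(c-1)^2=c-1/k$. Let $z$ have its first
$k+1$ entries equal to $t$ and the others equal to $0$. Let $u\in P(z)$. One
of $u_1,\dots,u_{k+1}$ is zero; after relabeling these coordinates,
$u_{k+1}=0$. For $1\leq j\leq k$, define
\[
x^j=\bigl(\,\underbrace{c,\dots,c,0,c,\dots,c}_{k\text{ entries, the $j$-th is }0}\,,
\ c(c-1),\ 0,\dots,0\,\bigr)\in\Sigma_k .
\]
The non-zero entries of $x^j-z$ are $-t$, $c-1$, and $k-1$ entries equal to
$1/k$. Thus, for every $j$,
\begin{equation}\label{eq:near}
\|z-x^j\|_2^2=t^2+t+\frac{k-1}{k^2}
=\Bigl(t+\frac1k\Bigr)\Bigl(t+\frac{k-1}{k}\Bigr)
=c\Bigl(t+\frac{k-1}{k}\Bigr).
\end{equation}
Now average $\|u-x^j\|_2^2$ over $j$. Coordinate $k+1$ contributes $c^2t$, and
each coordinate $i\leq k$ contributes
\[
\frac1k|u_i|^2+\frac{k-1}{k}|u_i-c|^2
=\Bigl|u_i-\frac{k-1}{k}\,c\Bigr|^2+\frac{k-1}{k^2}\,c^2
\geq\frac{k-1}{k^2}\,c^2 .
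\]
Therefore
\begin{equation}\label{eq:far}
\frac1k\sum_{j=1}^k\|u-x^j\|_2^2\geq c^2\Bigl(t+\frac{k-1}{k}\Bigr).
\end{equation}
By~\eqref{eq:near} and~\eqref{eq:far}, some $j$ satisfies
$\|u-x^j\|_2^2\geq c\|z-x^j\|_2^2>0$.
\end{proof}

\begin{theorem}[Optimality of hard thresholding]\label{th:main}
For every $k\geq1$,
\begin{equation}\label{eq:chain}
\frac{3+\sqrt{5-4/k}}{2}\leq(\beta_k^\star)^2
\leq\beta_{\Sigma_k}^2(P_{\Sigma_k}^\perp)\leq\frac{3+\sqrt5}{2}.
\end{equation}
In particular, the three assertions of \cite[Theorem~3.3]{TAG} hold:
\begin{enumerate}
\item $\displaystyle
\sup_{k\geq1}\beta_{\Sigma_k}^2(P_{\Sigma_k}^\perp)=\frac{3+\sqrt5}{2}$;
\item $\displaystyle
\frac{3+\sqrt{11/3}}{2}\leq(\beta_k^\star)^2
\leq\beta_{\Sigma_k}^2(P_{\Sigma_k}^\perp)\leq\frac{3+\sqrt5}{2}$
for every $k\geq3$;
\item $\displaystyle
\sup_{k\geq3}(\beta_k^\star)^2
=\sup_{k\geq3}\beta_{\Sigma_k}^2(P_{\Sigma_k}^\perp)=\frac{3+\sqrt5}{2}$.
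\end{enumerate}
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:upper} and~\ref{lem:lower} give~\eqref{eq:chain}. Item~2
follows from $c_k\geq c_3$ for $k\geq3$. Items~1 and~3 follow by letting
$k\to\infty$ in~\eqref{eq:chain}.
\end{proof}

\subsection{Discussion}\label{sec:discussion}

The proof in~\cite{TAG} computes
\begin{equation}\label{eq:minmax}
\min_{u\in\Sigma_k}\ \max_{x\in\Sigma_k}\
\bigl(\|u-x\|_2^2-c\|z-x\|_2^2\bigr)
\end{equation}
as a function of $c$, for a vector $z$ with $k+1$ equal entries. The inner
maximum is first expressed through an orthogonal projection (Lemmas~3.1--3.3
there). The outer minimum is then found by restricting the support of $u$ and
going through nested cases on the sizes of the $|u_i-c|$ (Lemma~3.9). An
asymptotic computation for $k\to\infty$ and a separate computation for $k=3$
complete the argument, which also refers to an existence theorem for optimal
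projections (Theorem~3.1). The number $c_k$ is implicit in that work, as a
zero of~\eqref{eq:minmax}.

The cases arise because the worst $x$ depends on the ordering of the entries
of $u$. Averaging over $j$ removes this dependence. What remains is a
quadratic function of $u$ that separates over coordinates, so none of the
steps above is needed.

The entries chosen in Lemma~\ref{lem:lower} can be found as follows. With
arbitrary real values $t$, $p$, $q$ in place of $(c-1)^2$, $c$, $c(c-1)$, the
same computation bounds $\beta_{\Sigma_k}^2(P)$ from below by
\[
\frac{q^2+(1-1/k)\,p^2}{t^2+(q-t)^2+(k-1)(p-t)^2}.
\]
Our values maximize this ratio of quadratic forms. The proof does not use this
fact, which follows from Theorem~\ref{th:fixed} below.

\section{On optimal projections for a fixed sparsity}\label{sec:fixed}

Hard thresholding does not reach the lower bound in~\eqref{eq:chain}. Indeed,
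as in \cite[Example~2.3]{ZL}, take $z=(1,\dots,1,1)$, $u=(1,\dots,1,0)$ and
$x=(0,1,\dots,1,\varphi)$ in $\bK^{k+1}$, padded with zeros. Then
$u\in P_{\Sigma_k}^\perp(z)$, $\|u-x\|_2^2=1+\varphi^2$ and
$\|z-x\|_2^2=1+\varphi^{-2}$. So
$\beta_{\Sigma_k}(P_{\Sigma_k}^\perp)=\varphi$ for every $k$. Finding an
optimal projection for a given $k$ is left open in~\cite{TAG}. In this
section, we construct one.

\subsection{An optimal projection onto sparse vectors}

Equality in~\eqref{eq:far} forces
$u_i=\frac{k-1}{k}c=t-\frac{t}{k(c-1)}$ for $i\leq k$. This tells us how much
to shrink the retained entries. We write $\sgn(w)=w/|w|$ for $w\neq0$ and
$\sgn(0)=0$.

\begin{definition}\label{def:star}
For $z\in\bK^N$, let $P_k^\star(z)$ be the set of vectors $u$ obtained by
choosing a leading set $T$ of $z$ and setting, with
$\tau=\max_{i\notin T}|z_i|$,
\[
u_i=z_i-\frac{\tau}{k(c_k-1)}\sgn(z_i)\quad(i\in T),
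\qquad u_i=0\quad(i\notin T).
\]
\end{definition}

\begin{theorem}[Optimal projection for a fixed sparsity]\label{th:fixed}
For every $k\geq1$,
\[
(\beta_k^\star)^2=\beta_{\Sigma_k}^2(P_k^\star)=\frac{3+\sqrt{5-4/k}}{2}.
\]
\end{theorem}

\begin{proof}
Write $c=c_k$, $d=c-1\geq1$ and $\sigma=1-1/k$. From~\eqref{eq:ck},
\begin{equation}\label{eq:ids}
d^2-d=\sigma,\qquad d^2-d/k=c\sigma .
\end{equation}
Let $z,T,\tau,u$ be as in Definition~\ref{def:star}. Let $x\in\Sigma_k$, and
choose $S\supset\supp(x)$ with $|S|=k$. By Lemma~\ref{lem:lower}, it suffices
to prove that $\sum_i\Delta_i\leq0$, where
\[
\Delta_i=|u_i-x_i|^2-c|z_i-x_i|^2 .
\]
If $\tau=0$, then $u=z$ and this is clear. Otherwise, rescale $z$, $u$ and $x$
so that $\tau=d^2$. The entries in $T$ are then shrunk by $d/k$.

\medskip\noindent\textbf{Bounds for each coordinate.}
The inequality $|v+w|^2\leq(1+1/d)|v|^2+(1+d)|w|^2$, with $v=u_i-z_i$ and
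$w=z_i-x_i$, gives $\Delta_i\leq\frac cd|u_i-z_i|^2$. Hence
\[
\Delta_i\leq\frac{cd}{k^2}\quad(i\in S\cap T),\qquad
\Delta_i\leq cd^3\quad(i\in S\setminus T).
\]
For $i\in T\setminus S$, we have $\Delta_i=(|z_i|-d/k)^2-c|z_i|^2$. This is a
decreasing function of $|z_i|$, and $|z_i|\geq d^2$. With~\eqref{eq:ids},
\[
\Delta_i\leq c^2\sigma^2-cd^4\quad(i\in T\setminus S).
\]
For $i\notin S\cup T$, we have $\Delta_i=-c|z_i|^2$.

\medskip\noindent\textbf{Summation.}
Let $\ell=|S\setminus T|=|T\setminus S|$, and pair the indices of these two
sets. By~\eqref{eq:ids}, each pair contributes at most
\[
cd^3+c^2\sigma^2-cd^4=c\sigma(c\sigma-d^2)=-(k-1)\frac{cd}{k^2}.
\]
Since $|S\cap T|=k-\ell$, we obtain
\[
\sum_i\Delta_i\leq\frac{cd}{k}(1-\ell)-c\|z_{(S\cup T)^\comp}\|_2^2 .
\]
The right-hand side is non-positive if $\ell\geq1$. If $\ell=0$, then $S=T$
and $\|z_{T^\comp}\|_2^2\geq\tau^2=d^4\geq d/k$, so it is again non-positive.
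\end{proof}

\subsection{Extension to low-rank matrices}

An extension to low-rank models is anticipated in~\cite{TAG}. Let
$\mathcal M_k$ be the set of matrices in $\bK^{n_1\times n_2}$ of rank at most
$k$, with $k<N=\min(n_1,n_2)$. Distances are measured in the Frobenius norm,
and $\diag(z)$ is the $n_1\times n_2$ diagonal matrix with diagonal
$z\in\bK^N$. A generalized projection $P$ onto $\Sigma_k$ induces one onto
$\mathcal M_k$: choose a singular value decomposition $Z=V\diag(z)W^H$ and set
\[
\widetilde P(Z)=\{V\diag(u)W^H:u\in P(z)\}.
\]
We use the Eckart--Young theorem~\cite{EY}: keeping $k$ largest singular
values in a singular value decomposition gives a nearest point of
$\mathcal M_k$. In particular, a diagonal matrix has a nearest point in
$\mathcal M_k$ of the form $\diag(x)$ with $x\in\Sigma_k$.

\begin{corollary}
The least restricted Lipschitz constant of a generalized projection onto
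$\mathcal M_k$ is $\sqrt{c_k}$. It is attained by $\widetilde{P_k^\star}$.
\end{corollary}

\begin{proof}
Write $c=c_k$.

\medskip\noindent\textbf{Upper bound.}
By unitary invariance, we may take $Z=\diag(z)$ and $U=\diag(u)$ with
$u\in P_k^\star(z)$. Completing the square, as in \cite[Lemma~3.3]{TAG}, gives
\[
\|U-X\|_F^2-c\|Z-X\|_F^2=C-(c-1)\Bigl\|X-\frac{cZ-U}{c-1}\Bigr\|_F^2 ,
\]
where $C$ does not depend on $X$. Since $cZ-U$ is diagonal, the maximum over
$X\in\mathcal M_k$ is reached at some $\diag(x)$ with $x\in\Sigma_k$. It is
non-positive by Theorem~\ref{th:fixed}.

\medskip\noindent\textbf{Lower bound.}
Take $z$ and $x^j$ from the proof of Lemma~\ref{lem:lower}. Let $Z=\diag(z)$
and let $U\in\mathcal M_k$ be arbitrary. The top-left block of $U$ of order
$k+1$ is singular, so some unitary matrix $Q$ of order $k+1$ has its last
column in the kernel of this block. The isometry
$X\mapsto(Q^H\oplus I)X(Q\oplus I)$ preserves $\mathcal M_k$ and fixes $Z$.
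After applying it, the diagonal $u$ of $U$ satisfies $u_{k+1}=0$, which is the
only property of $u$ used in~\eqref{eq:far}. Hence, for some $j$,
\[
\|U-\diag(x^j)\|_F^2\geq\|u-x^j\|_2^2\geq c\,\|Z-\diag(x^j)\|_F^2>0 .
\qedhere
\]
\end{proof}

\section{Conclusion}

The optimality theorem for hard thresholding follows from a triangle
inequality and an average over the vertices of a simplex. The lower bound
obtained in this way is exact, both for sparse vectors and for low-rank
matrices. The best condition for sparse recovery that Theorem~\ref{th:rate}
can provide is therefore $\delta_{\Sigma_k}(\mu A^HA)<1/\sqrt{c_k}$. This
threshold equals $1/\sqrt2$ for $k=1$ and decreases to $1/\varphi$, the
threshold for hard thresholding.

As in~\cite{TAG}, optimality refers to the guarantee of Theorem~\ref{th:rate}.
We make no claim about the fastest projection for a particular matrix $A$.
Finding explicit optimal projections for general unions of subspaces is a
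natural next question.

\begin{thebibliography}{9}

\bibitem{TAG}
Y.~Traonmilin, J.-F.~Aujol, A.~Guennec, Towards optimal algorithms for the
recovery of low-dimensional models with linear rates, arXiv:2410.06607 (2024).

\bibitem{SL}
J.~Shen, P.~Li, A tight bound of hard thresholding, Journal of Machine
Learning Research 18 (2018); arXiv:1605.01656.

\bibitem{ZL}
Y.-B.~Zhao, Z.-Q.~Luo, Improved RIP-based bounds for guaranteed performance of
two compressed sensing algorithms, arXiv:2007.01451 (2020).

\bibitem{JTA}
A.~Joundi, Y.~Traonmilin, J.-F.~Aujol, From sparse recovery to plug-and-play
priors, understanding trade-offs for stable recovery with generalized
projected gradient descent, arXiv:2512.07397 (2025).

\bibitem{LB}
H.~Liu, R.~F.~Barber, Between hard and soft thresholding: optimal iterative
thresholding algorithms, Information and Inference 9~(4) (2020) 899--933.

\bibitem{FS}
S.~Foucart, S.~Subramanian, Iterative hard thresholding for low-rank recovery
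from rank-one projections, arXiv:1810.11749 (2018).

\bibitem{EY}
C.~Eckart, G.~Young, The approximation of one matrix by another of lower rank,
Psychometrika 1 (1936) 211--218.

\end{thebibliography}
\end{document}
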